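\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kT}{\mathfrak{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\up}[2]{\lceil #1\rceil_{#2}}

\title[Stopping games by backward induction]{Non-zero-sum stopping games with continuous payoffs: a proof by backward induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Non-zero-sum stopping games, $\eps$-Nash equilibrium, backward induction}

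\begin{document}

\begin{abstract}
Two players stop in continuous time, each able to react once the other has stopped, and player $i$ receives $U^i(s,t)$ when they stop at times $s$ and $t$. We give a short proof of Zhou's theorem that this game has an $\eps$-Nash equilibrium in pure strategies for every $\eps>0$. The proof is a single finite backward induction, followed by a rounding of the deviator's stopping time. It applies on any filtered probability space, provided the payoffs are bounded and pathwise continuous on the compact square $[0,\infty]^2$. Zhou's hypotheses imply these conditions.
\end{abstract}

\maketitle

\section{Introduction}

Let $(\Omega,\cF,(\cF_t)_{t\in[0,\infty]},\PP)$ be a filtered probability space on which two players each choose when to stop. If they stop at $s$ and $t$, player $i$ receives $U^i(s,t)$. The first stop does not end the game: the remaining player sees it and may revise her plan. Zhou \cite{Zhou} proved that this game has an $\eps$-Nash equilibrium in pure strategies for every $\eps>0$, when $\Omega$ is countable and the payoffs are bounded, uniformly continuous in time and convergent at infinity. This note gives a simpler proof.

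We assign the players two interlaced finite sets of dates, so that they move in turn, and solve the resulting game by backward induction. To return to continuous time we use one rule: \emph{a player who sees her opponent stop behaves as if that stop took place at the opponent's next assigned date}. Until that date she ignores it, and she still stops if she had planned to. Any deviation then draws exactly the same response as its rounded version, which is a legal move in the finite game. Hence the deviator gains at most the rounding error.

The argument needs only bounded payoffs with continuous paths on $[0,\infty]^2$. Its tools are conditional expectation at finitely many dates and dominated convergence. No path regularity has to be checked for any auxiliary process, so the countability of $\Omega$ can be dropped. We do not treat payoffs that are merely right continuous.

The proof in \cite{Zhou} is of a different kind. As in the work of Bayraktar and Zhou \cite{BZ1,BZ2}, zero-sum versions of the game are first reduced to Dynkin games. The equilibrium is then assembled from hitting times of their value processes and from punishment strategies, in the manner of Laraki and Solan \cite{LS}, and is verified in five cases. The same method is used for more players in \cite{ZhouMulti}. Closest to our finite game is \cite[Theorem 3.3]{ZhouDisc}, which gives a pure equilibrium in finite discrete time when one player acts first at each stage, again by way of zero-sum games. Lemma~\ref{l1} below is a variant of that result, proved by the classical backward induction of Kuhn \cite{Kuhn}. Allowing only one player to stop at each date goes back to Dynkin \cite{Dynkin}, and approximating continuous-time games by discrete ones is also an old idea (see \cite{Friedman,FL}). In \cite{Zhou} itself, the reaction to a stop is chosen on a grid. What we add is the observation that, under the rule above, an equilibrium of the finite game is already an approximate equilibrium of the original one. None of the results just cited is used in the proof.

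Section 2 describes the game and states the theorem. Section 3 solves the game with alternating moves, and Section 4 carries its solution over to continuous time.

\section{Setup and main result}

We use the model of \cite{Zhou}, on an arbitrary filtered probability space. Write $\cT$ for the set of $[0,\infty]$-valued stopping times. Write $\T$ for the set of jointly measurable maps $\phi:[0,\infty]\times\Omega\to[0,\infty]$ such that $\phi(t)\in\cT$ and $\phi(t)>t$ for each finite $t$. The argument $\omega$ is usually suppressed, and random times are substituted pathwise.

\begin{definition}
A stopping strategy is a pair $\rho=(\rho_0,\rho_1)$ in $\kT:=\cT\times\T$.
\end{definition}

A player using $\rho$ plans to stop at $\rho_0$, and switches to $\rho_1(t)$ if her opponent stops at a time $t<\rho_0$. Against $\tau=(\tau_0,\tau_1)\in\kT$ she therefore stops at
\[
\rho[\tau]:=
\begin{cases}
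\rho_0, & \text{if }\rho_0\le\tau_0,\\
\rho_1(\tau_0), & \text{if }\rho_0>\tau_0.
\end{cases}
\]
We give $[0,\infty]$ its compact topology, with metric $d(s,t):=\left|\frac{s}{1+s}-\frac{t}{1+t}\right|$, where $\frac{\infty}{1+\infty}:=1$.

\begin{assumption}\label{a1}
For $i=1,2$, the function $U^i:[0,\infty]^2\times\Omega\to\R$ is bounded, $\cF$-measurable in $\omega$ for each $(s,t)$, and continuous in $(s,t)\in[0,\infty]^2$ for each $\omega$.
\end{assumption}

In particular $U^i$ is jointly measurable. When player 1 uses $\rho\in\kT$ and player 2 uses $\tau\in\kT$, the expected payoffs are
\begin{equation}\label{game}
u^i(\rho,\tau):=\E\left[U^i(\rho[\tau],\tau[\rho])\right],\quad i=1,2.
\end{equation}

\begin{definition}
A pair $(\rho^*,\tau^*)\in\kT^2$ is an $\eps$-Nash equilibrium of \eqref{game} if
\[
\sup_{\rho\in\kT}u^1(\rho,\tau^*)\le u^1(\rho^*,\tau^*)+\eps
\quad\text{and}\quad
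\sup_{\tau\in\kT}u^2(\rho^*,\tau)\le u^2(\rho^*,\tau^*)+\eps.
\]
\end{definition}

\begin{theorem}\label{t1}
If Assumption~\ref{a1} holds, then the game \eqref{game} has an $\eps$-Nash equilibrium for every $\eps>0$.
\end{theorem}

\begin{remark}
Theorem~\ref{t1} contains \cite[Theorem 2.4]{Zhou}. There $U^i$ is bounded, $U^i(s,t)$ is $\cF_{s\vee t}$-measurable, and
\[
|U^i(s,t)-U^i(s',t')|\le r(|s-s'|+|t-t'|),\quad\text{with } \lim_{h\searrow0}r(h)=r(0)=0.
\]
The values $U^i(s,\infty)$, $U^i(\infty,t)$ and $U^i(\infty,\infty)$ are defined as the corresponding limits, which are assumed to exist.\footnote{The display defining these limits in \cite{Zhou} has the misprint ``$\inf$'' for ``$\lim$''.} To check Assumption~\ref{a1}, fix $\omega$. Continuity at finite points is clear. Continuity at $(s,\infty)$ with $s<\infty$ follows from
\[
|U^i(s',t')-U^i(s,\infty)|\le r(|s'-s|)+|U^i(s,t')-U^i(s,\infty)|,
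\]
and the points $(\infty,t)$ are symmetric. Finally, given $\eta>0$, there is a finite $T$ with $|U^i-U^i(\infty,\infty)|\le\eta$ on $[T,\infty)^2$. Letting one variable tend to infinity extends this bound to $[T,\infty]^2$, which gives continuity at $(\infty,\infty)$.
\end{remark}

\section{Alternating-move case}

Fix an integer $n\ge3$. Put $t_k:=k/(n-k)$ for $1\le k<n$ and $t_n:=\infty$, and abbreviate $\E_k[\,\cdot\,]:=\E[\,\cdot\,|\,\cF_{t_k}]$. In this section player $i$ may stop only at dates in $D_i$, where
\[
D_1:=\{t_k:\ k<n\text{ odd}\}\cup\{\infty\},\qquad
D_2:=\{t_k:\ k<n\text{ even}\}\cup\{\infty\}.
\]
For $x\in D_1\cup D_2$, what is known of a stop at $x$ just before date $t_k$ is
\[
x^{(k)}:=
\begin{cases}
x, & \text{if }x<t_k,\\
\infty, & \text{if }x\ge t_k.
\end{cases}
\]
Thus $\infty$ stands for ``not yet stopped''. We have $x^{(1)}=\infty$ and $x^{(n)}=x$, and $x^{(k+1)}=x^{(k)}$ unless $x=t_k$.

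For $(a,b)\in D_1\times D_2$ we define bounded random vectors $V_k(a,b)=(V_k^1(a,b),V_k^2(a,b))$, the realized payoffs when play continues from date $t_k$ with record $(a,b)$. Start from $V_n^i(a,b):=U^i(a,b)$ and proceed for $k=n-1,\dots,1$, fixing a version of each conditional expectation. For odd $k$, let
\begin{equation}\label{odd}
\begin{aligned}
A_k(b)&:=\left\{\E_k\left[V^1_{k+1}(t_k,b)\right]>\E_k\left[V^1_{k+1}(\infty,b)\right]\right\},\\
V_k(a,b)&:=
\begin{cases}
V_{k+1}(t_k,b), & \text{if }a=\infty\text{ and }\omega\in A_k(b),\\
V_{k+1}(a,b), & \text{otherwise}.
\end{cases}
\end{aligned}
\end{equation}
For even $k$, let
\begin{equation}\label{even}
\begin{aligned}
A_k(a)&:=\left\{\E_k\left[V^2_{k+1}(a,t_k)\right]>\E_k\left[V^2_{k+1}(a,\infty)\right]\right\},\\
V_k(a,b)&:=
\begin{cases}
V_{k+1}(a,t_k), & \text{if }b=\infty\text{ and }\omega\in A_k(a),\\
V_{k+1}(a,b), & \text{otherwise}.
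\end{cases}
\end{aligned}
\end{equation}
The events $A_k(\cdot)$ belong to $\cF_{t_k}$, and they tell the owner of $t_k$ when to stop. The resulting responses of player 1 to $b\in D_2$ and of player 2 to $a\in D_1$ are
\begin{align*}
\alpha(b)&:=\min\left\{t_k:\ k<n\text{ odd},\ \omega\in A_k\big(b^{(k)}\big)\right\},\\
\beta(a)&:=\min\left\{t_k:\ k<n\text{ even},\ \omega\in A_k\big(a^{(k)}\big)\right\},
\end{align*}
with $\min\emptyset:=\infty$. Set $v^i:=\E[V_1^i(\infty,\infty)]$.

\begin{lemma}\label{l1}
\textup{(i)} Let $\sigma\in\cT$ take values in $D_1$, and let $\theta:=\beta(\sigma)$. Then $\theta\in\cT$ and $\E[U^1(\sigma,\theta)]\le v^1$, with equality if $\sigma=\alpha(\theta)$.

\textup{(ii)} Let $\theta\in\cT$ take values in $D_2$, and let $\sigma:=\alpha(\theta)$. Then $\sigma\in\cT$ and $\E[U^2(\sigma,\theta)]\le v^2$, with equality if $\theta=\beta(\sigma)$.
\end{lemma}

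\begin{proof}
We prove (i); exchanging the players and the parities gives (ii). Since $\sigma^{(k)}$ is $\cF_{t_k}$-measurable and takes finitely many values, $\{\omega\in A_k(\sigma^{(k)})\}\in\cF_{t_k}$ for even $k<n$. Hence $\theta\in\cT$. Put
\[
M_k:=V^1_k\big(\sigma^{(k)},\theta^{(k)}\big),
\]
so that $\E[M_1]=v^1$ and $M_n=U^1(\sigma,\theta)$. We compare $M_k$ with $M_{k+1}$ for $k<n$.

Let $k$ be even, so that $\sigma^{(k+1)}=\sigma^{(k)}$. By the definition of $\beta$, we have $\theta=t_k$ exactly when $\theta^{(k)}=\infty$ and $\omega\in A_k(\sigma^{(k)})$. Hence \eqref{even} says that $M_k=M_{k+1}$.

Let $k$ be odd, so that $\theta^{(k+1)}=\theta^{(k)}$. On $\{\sigma<t_k\}$, \eqref{odd} gives $M_k=M_{k+1}$. The rest of $\Omega$ is partitioned by the $\cF_{t_k}$-events
\[
\{\sigma=t_k,\ \theta^{(k)}=b\}\quad\text{and}\quad\{\sigma>t_k,\ \theta^{(k)}=b\},\qquad b\in D_2.
\]
On both of these $M_k=V_k^1(\infty,b)$, while $M_{k+1}$ equals $V^1_{k+1}(t_k,b)$ on the first and $V^1_{k+1}(\infty,b)$ on the second. By \eqref{odd},
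\[
\E_k\left[V_k^1(\infty,b)\right]=\max\left\{\E_k\left[V^1_{k+1}(t_k,b)\right],\ \E_k\left[V^1_{k+1}(\infty,b)\right]\right\}.
\]
Integrating over each event and summing gives $\E[M_{k+1}]\le\E[M_k]$.

It follows that $\E[M_n]\le v^1$. If $\sigma=\alpha(\theta)$, then the argument for even $k$ also applies to odd $k$, and $M_n=M_1$.
\end{proof}

\section{Proof of Theorem~\ref{t1}}

For $t\in[0,\infty]$ let $\up{t}{i}:=\min\{x\in D_i:\ x\ge t\}$. Since $t_k/(1+t_k)=k/n$, we have $d(t,\up{t}{i})\le2/n$. The effect of this rounding on the payoffs is therefore at most
\[
w_n:=\max_{i=1,2}\ \sup\left\{|U^i(s,t)-U^i(s',t')|:\ d(s,s')+d(t,t')<3/n\right\}.
\]
The supremum may be restricted to rational times, so $w_n$ is measurable. For each $\omega$ the payoffs are uniformly continuous on the compact square, so $w_n\to0$ pointwise. By dominated convergence,
\begin{equation}\label{mod}
\lim_{n\to\infty}\E[w_n]=0.
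\end{equation}

Define $\rho^*=(\rho_0^*,\rho_1^*)$ and $\tau^*=(\tau_0^*,\tau_1^*)$ by
\begin{align*}
\rho_0^*&:=\alpha(\infty), &
\rho_1^*(t)&:=
\begin{cases}
\alpha(\up{t}{2}), & \text{if }\alpha(\up{t}{2})>t,\\
\infty, & \text{otherwise},
\end{cases}\\
\tau_0^*&:=\beta(\infty), &
\tau_1^*(s)&:=
\begin{cases}
\beta(\up{s}{1}), & \text{if }\beta(\up{s}{1})>s,\\
\infty, & \text{otherwise}.
\end{cases}
\end{align*}
By Lemma~\ref{l1} with constant $\sigma$, each $\beta(a)$ is a stopping time. Hence $\tau_0^*\in\cT$, and for finite $s$ and $t$,
\[
\tau_1^*(s)>s\quad\text{and}\quad\{\tau_1^*(s)\le t\}=\{s<\beta(\up{s}{1})\le t\}\in\cF_t.
\]
Moreover $\tau_1^*$ is jointly measurable, because $\up{\cdot}{1}$ is a step function. Thus $\tau^*\in\kT$, and likewise $\rho^*\in\kT$.

\begin{lemma}\label{l2}
For all $\rho,\tau\in\kT$, the times $\rho[\tau^*]$ and $\tau[\rho^*]$ belong to $\cT$, and
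\[
\tau^*[\rho]=\beta\big(\up{\rho[\tau^*]}{1}\big),\qquad
\rho^*[\tau]=\alpha\big(\up{\tau[\rho^*]}{2}\big).
\]
\end{lemma}

\begin{proof}
By symmetry we need only consider $\sigma:=\rho[\tau^*]$. It is a stopping time since, for finite $t$,
\[
\{\sigma\le t\}=\{\rho_0\le\tau_0^*\wedge t\}\cup\bigcup_{b\in D_2,\ b\le t}\{\tau_0^*=b<\rho_0,\ \rho_1(b)\le t\}\in\cF_t.
\]

Now fix $\omega$. Whenever $t_k\le\sigma$, we have $(\up{\sigma}{1})^{(k)}=\infty$. So the two sets whose minima define $\beta(\up{\sigma}{1})$ and $\beta(\infty)=\tau_0^*$ have the same elements in $[0,\sigma]$.

If $\tau_0^*\le\rho_0$, then $\sigma$ is $\rho_0$ or $\rho_1(\tau_0^*)$, and so $\tau_0^*\le\sigma$. The two minima then coincide, and $\tau^*[\rho]=\tau_0^*=\beta(\up{\sigma}{1})$.

If $\tau_0^*>\rho_0$, then $\sigma=\rho_0<\tau_0^*$. Both minima then exceed $\sigma$, and $\tau^*[\rho]=\tau_1^*(\sigma)=\beta(\up{\sigma}{1})$.
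\end{proof}

In view of \eqref{mod}, the next statement yields Theorem~\ref{t1} on taking $n$ large.

\begin{proposition}
Under Assumption~\ref{a1}, the pair $(\rho^*,\tau^*)$ is an $\E[w_n]$-Nash equilibrium of \eqref{game}.
\end{proposition}

\begin{proof}
The times $\sigma^*:=\rho^*[\tau^*]$ and $\theta^*:=\tau^*[\rho^*]$ take values in $D_1$ and $D_2$ respectively, so rounding leaves them unchanged. By Lemma~\ref{l2} they are stopping times with $\theta^*=\beta(\sigma^*)$ and $\sigma^*=\alpha(\theta^*)$. The equality cases of Lemma~\ref{l1} give
\[
u^i(\rho^*,\tau^*)=v^i,\quad i=1,2.
\]

Take any $\rho\in\kT$, and let $\sigma:=\rho[\tau^*]\in\cT$. Then $\up{\sigma}{1}$ is a $D_1$-valued stopping time, because $\{\up{\sigma}{1}\le a\}=\{\sigma\le a\}$ for $a\in D_1$. Using Lemma~\ref{l2}, the definition of $w_n$ and Lemma~\ref{l1}(i) in turn, we obtain
\begin{align*}
u^1(\rho,\tau^*)&=\E\left[U^1\big(\sigma,\beta(\up{\sigma}{1})\big)\right]\\
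&\le\E\left[U^1\big(\up{\sigma}{1},\beta(\up{\sigma}{1})\big)\right]+\E[w_n]
\le v^1+\E[w_n].
\end{align*}
The same argument with Lemma~\ref{l1}(ii) gives $u^2(\rho^*,\tau)\le v^2+\E[w_n]$ for every $\tau\in\kT$.
\end{proof}

\end{document}
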